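\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\su}{\mathsf{s}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\KK}{\mathsf{K}}

\title{Computable Models from Superposition Saturations under Recursive Path Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
A finite set of clauses that is saturated by superposition and does not contain the empty clause is satisfiable, but the truth of ground atoms in its canonical model can be undecidable. We prove that such a set still has a computable model, provided that its saturation is justified by finitely many comparisons proved by a recursive path ordering. Every terminating run with such an ordering and the standard deletion rules meets this condition. If the clauses are Horn, their word problem is decidable. Selection is arbitrary, and nothing is assumed about the variables of the clauses. The algorithms are multiply recursive, and primitive recursive for multiset status. Both conclusions fail if the comparisons come from a Knuth--Bendix ordering with a symbol of weight zero. Finally, for clause sets without equality that are local in the sense of Chevalier and Kourjieh, we show that ground entailment is primitive recursive under a recursive path ordering, and in coNP (in P for Horn clauses) under a multiset path ordering.
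\end{abstract}

\section{Introduction}

Superposition~\cite{BG94} is the standard calculus for first-order logic with equality. When a superposition prover stops without deriving the empty clause, its input is satisfiable, and the completeness proof defines a model. That model need not be usable: one cannot in general decide whether a ground atom holds in it~\cite{HW09}. For unit equations the saturated set is a ground convergent rewrite system, in which terms can be evaluated. Janota, Rawson and Schulz~\cite{JRS26} recently used this to obtain explicit countermodels, and they single out the extension to Horn clauses and general clauses as an important goal.

The difficulty comes from variables that do not occur in the largest term of a clause. To apply such a clause one has to search through the smaller ground terms. This search is finite if the ordering has \emph{finite complexity}, that is, if each term has finitely many smaller terms. Path orderings usually lack this property. For resolution without equality, Chevalier and Kourjieh~\cite{CK12} removed the difficulty by recording comparisons during saturation and building from them a partial ordering of finite complexity. They report that their method does not carry over as it stands to superposition, and they leave its complexity open.

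We show in this paper that an ordering of finite complexity can be synthesized for superposition as well. We call a clause set \emph{$\R$-saturated} if a finite set $\R$ of term comparisons suffices to make it saturated (Definition~\ref{def:rsat}). The outcome of a terminating run is such a set (Proposition~\ref{prop:run}). Our results are the following.
\begin{enumerate}
\item Let $S$ be finite, $\R$-saturated and without the empty clause, where $\R$ is proved by a recursive path ordering. Then $S$ has a computable model. If $S$ is Horn, its word problem is decidable (Theorem~\ref{th:main}).
\item These algorithms are multiply recursive, and primitive recursive if all symbols have multiset status. For the word problem both classes are attained (Theorem~\ref{th:complexity}).
\item Without equality, under the locality property of~\cite{CK12}, the bounds are much lower and apply to all ground clauses. Entailment is primitive recursive for every recursive path ordering. For multiset status it is in coNP, and in P for Horn clauses (Theorem~\ref{th:local}).
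\item There is a finite satisfiable Horn set without a computable model that is $\R$-saturated, where $\R$ is contained in a Knuth--Bendix ordering with a symbol of weight zero (Theorem~\ref{th:kbo}). So the first result does not extend to all reduction orderings.
\end{enumerate}

\paragraph{Outline of this paper.}
Section~\ref{sec:setting} fixes the notation and Section~\ref{sec:known} recalls earlier results. Section~\ref{sec:sat} introduces our notion of saturation. The new ordering is built in Section~\ref{sec:order} and applied in Section~\ref{sec:dec}. Section~\ref{sec:complexity} treats complexity, Section~\ref{sec:limits} contains the negative results, and Section~\ref{sec:comp} relates our work to the literature.

\section{Formal setting}\label{sec:setting}

\subsection{Basic notions}

\paragraph{Syntax.}
We fix a finite signature $\F$. It may be many-sorted, and every sort has a ground term. An \emph{extension} of $\F$ adds finitely many constants, possibly none. The \emph{height} $\hgt(t)$ is $0$ for a variable and $1$ for a constant. For any other term it is one more than the largest height of an argument.

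The only predicate is $\approx$. As usual, an atom $P(\bar t)$ stands for an equation $P(\bar t)\approx\top$ in a separate sort that has no variables. A clause is a finite multiset of literals, written as a disjunction or as $\Gamma\to\Delta$. It is \emph{Horn} if $\Delta$ has at most one element. Each clause comes with a possibly empty set of \emph{selected} negative literals, which its instances inherit.

\paragraph{Orderings.}
An ordering $>$ on ground terms is \emph{admissible} if it is total, well-founded and compatible with contexts, and each term is greater than its proper subterms. Literals $s\approx t$ and $s\not\approx t$ are compared as the multisets $\{s,t\}$ and $\{s,s,t,t\}$, and clauses as multisets of literals. We say that $>$ has \emph{effectively finite complexity} if, for each ground $t$, the set $\{u\mid u\le t\}$ is finite and a complete list of it can be computed from $t$.

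A \emph{recursive path ordering} (RPO) $\succ$ is given by a total precedence on $\F$ and a status for each symbol, multiset or lexicographic (see~\cite{Der87}). A lexicographic status may read the arguments in any fixed order. We write it from left to right. Let $s\sim t$ mean that $s$ and $t$ differ only by permuting arguments of multiset symbols, and let $\succeq$ be the union of $\succ$ and $\sim$. Then $s=f(s_1,\dots,s_n)\succ t$ holds in the following cases:
\begin{enumerate}
\item[(a)] $s_i\succeq t$ for some $i$;
\item[(b)] $t=g(\bar t)$, $g$ is below $f$ in the precedence, and $s\succ t_j$ for all $j$;
\item[(c)] $t=f(\bar t)$, $\bar s$ is greater than $\bar t$ in the extension of $\succ$ modulo $\sim$ given by the status of $f$, and $s\succ t_j$ for all $j$.
\end{enumerate}
The ordering is a \emph{multiset path ordering} (MPO) or a \emph{lexicographic path ordering} (LPO) if all symbols have that status.

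\subsection{Superposition}

Given an admissible ordering, the ground calculus consists of superposition, equality resolution and equality factoring:
\[
\frac{D\vee l\approx r\qquad C\vee s[l]\bowtie t}{D\vee C\vee s[r]\bowtie t}
\qquad
\frac{C\vee s\not\approx s}{C}
\qquad
\frac{C\vee s\approx t'\vee s\approx t}{C\vee t\not\approx t'\vee s\approx t'}
\]
Here $\bowtie$ is $\approx$ or $\not\approx$, $l>r$ and $s>t$. The last literal of each premise is selected, or is maximal in a premise in which nothing is selected. In a superposition it is strictly maximal if it is positive, and the left premise is smaller than the right one. The rightmost premise is the \emph{main premise}. The conclusion is always smaller than the main premise.

A ground inference is \emph{redundant} in $S$ if its conclusion follows from ground instances of $S$ that are smaller than its main premise. The set $S$ is \emph{saturated for $>$} if all inferences from ground instances of its clauses are redundant. Superpositions into an instance $C\theta$ at or below a variable position of $C$ are exempt from this requirement. These are the standard definitions~\cite{BG94,NR01}.

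\paragraph{Computable models and the word problem.}
A structure is \emph{computable} if its domain is a decidable set and its operations are computable. Equality is interpreted as identity, so every ground clause can be evaluated in it. The \emph{word problem} for $S$ is the following.
\begin{description}
\item[Input:] two terms $s,t$, possibly with variables.
\item[Question:] does $S$ entail the universal closure of $s\approx t$?
\end{description}
In the \emph{ground entailment problem} the input is instead a ground clause over an extension of $\F$.

\section{Earlier results}\label{sec:known}

\subsection{The model of Bachmair and Ganzinger}

Let $>$ be admissible. A ground clause that is an instance of $S$ in several ways takes its selection from the first of them in some fixed effective order. By recursion on the ground instances $C$ of $S$, let $E_C$ be the set of rules produced by the instances smaller than $C$. An instance $C=C'\vee l\approx r$ \emph{produces} $l\to r$ if
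\begin{itemize}
\item nothing is selected in $C$, $l>r$, and $l\approx r$ is strictly maximal in $C$;
\item $l$ is irreducible by $E_C$, $C$ is false in $E_C$, and $C'$ is false in $E_C\cup\{l\to r\}$.
\end{itemize}
Truth in a set of rules refers to the congruence that it generates. Let $E$ be the set of all produced rules. We use the following published result.

\begin{proposition}[\cite{BG94}, see also \cite{NR01}]\label{prop:BG}
The system $E$ is convergent. If $S$ is saturated for $>$ and does not contain the empty clause, the quotient of the ground terms by $E$ is a model of $S$.
\end{proposition}

We call it the \emph{canonical model} for $>$. It can be evaluated by conditional rewriting when the largest term of each producing clause contains all variables of the clause~\cite{BG94,GS92}, but not in general~\cite{HW09}.

\subsection{Locality without equality}\label{sec:CK}

Basin and Ganzinger~\cite{BaG01} derive decidability and complexity bounds for ground entailment from saturation by ordered resolution, when the ordering has finite complexity. Chevalier and Kourjieh~\cite{CK12} use instead a finite set $\R$ of decreasing rules $L\to L'$ between atoms, applied at the root. For a ground clause $C$, let $C{\downarrow_\R}$ be the set of atoms reachable from those of $C$. We call $S$ \emph{$\R$-local} if each ground clause $C$ entailed by $S$ follows from the instances of $S$ whose atoms all lie in $C{\downarrow_\R}$. This is the property that Proposition~2 of~\cite{CK12} derives from saturation. Since $C{\downarrow_\R}$ is finite by K\"onig's lemma, it gives decidability, but no bound.

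\section{Saturation}\label{sec:sat}

\begin{definition}[Comparisons]
A \emph{comparison} is a pair of terms $(l,r)$ together with a strict partial order $\rhd$ on finitely many variables, its \emph{assumptions}. An admissible ordering \emph{satisfies} it if $l\theta>r\theta$ for every ground $\theta$ such that $x\theta>y\theta$ whenever $x\rhd y$.

An RPO \emph{proves} a comparison without assumptions if $l\succ r$. An LPO also proves a comparison with assumptions if $l\succ r$ follows by {\rm(a)--(c)} from the axioms $x\succ y$ for $x\rhd y$.
\end{definition}

\begin{definition}[$\R$-saturated sets]\label{def:rsat}
Let $\R$ be a finite set of comparisons. A set $S$ of clauses is \emph{$\R$-saturated} if it is saturated for every admissible ordering that satisfies $\R$, over every extension of $\F$.
\end{definition}

This is what a saturation procedure establishes. The non-ground inferences are the usual liftings of the three rules by most general unifiers, with no superposition into variables. Let $\succ$ be an ordering on terms with variables. It \emph{excludes} an inference if, once the unifier is applied, syntactic equality or $\succ$ (extended to literals and clauses) shows that an ordering condition fails.

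\begin{definition}[Runs]\label{def:run}
A \emph{terminating run} for $\succ$ is a sequence $S_1,\dots,S_n$ of finite clause sets with two properties.
\begin{enumerate}
\item Each step adds a logical consequence or deletes a clause $D$. In the latter case there are instances $D_1,\dots,D_p$ of the remaining clauses that entail $D$ when the variables are read as constants, and $D_j=D$ or $D\succ D_j$ for each $j$.
\item Each inference from $S_n$ that $\succ$ does not exclude has its conclusion in some $S_i$, up to renaming.
\end{enumerate}
\end{definition}

The first property covers tautology deletion, forward and backward subsumption, subsumption resolution, and demodulation by smaller instances. The sets $S_1$ and $S_n$ have the same models.

\begin{proposition}\label{prop:run}
The last set of a terminating run for $\succ$ is $\R$-saturated for a finite $\R\subseteq{\succ}$.
\end{proposition}
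\begin{proof}
Let $\R$ consist of the term comparisons used to justify a deletion or to exclude an inference from $S_n$. It is finite. Let $>$ be admissible and satisfy $\R$. Each comparison of literals or clauses used for these purposes then holds for $>$ in all ground instances.

Call a ground clause \emph{covered} if it follows from ground instances of $S_n$ that are at most as large as itself. By descending induction on $i$, all ground instances of $S_i$ are covered. A ground inference that is not exempt is an instance of a non-ground inference from $S_n$. The latter is not excluded, since otherwise an ordering condition of the ground inference would fail. Hence the ground conclusion is covered. It is smaller than the main premise, so the inference is redundant.\qed
\end{proof}

With an LPO, a deletion may also be justified separately for each relative order of the variables, as in ground joinability tests~\cite{MN90}. The same proof applies, and $\R$ then contains comparisons with assumptions.

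\section{Synthesis of an ordering of finite complexity}\label{sec:order}

In this section $\R$ is a finite set of comparisons proved by an RPO $\succ$, and $k\ge1$ bounds the heights of their right-hand sides. The closure of $\R$ under rewriting is not enough for our purpose, because superposition needs an ordering that is both total and compatible with contexts. We obtain one from an interpretation in $\N$. The idea of interpreting finitely many path ordering comparisons in $\N$ is due to Hofbauer~\cite{Hof92} and Weiermann~\cite{Wei95}. The version below handles mixed statuses and assumptions.

Consider the pairs $(f,\bar a)$ with $f\in\F$ and $\bar a$ a tuple of natural numbers of the arity of $f$. Put $(g,\bar b)\sqsubset(f,\bar a)$ if $g$ is below $f$, or if $g=f$ and $\bar b$ is smaller than $\bar a$ for the status of $f$. This relation is well-founded. By recursion on it we define
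\begin{align*}
\mu_0(f,\bar a)&=\max(0,a_1,\dots,a_n),\\
\mu_{i+1}(f,\bar a)&=\max\bigl(\{\mu_i(f,\bar a)\}\cup\{\hat g(\bar b)\mid (g,\bar b)\sqsubset(f,\bar a),\ \text{all } b_j\le\mu_i(f,\bar a)\}\bigr),\\
\hat f(\bar a)&=\langle\mu_k(f,\bar a),\ \#f,\ \bar a^f\rangle .
\end{align*}
Here $\#f$ is the position of $f$ in the precedence. The tuple $\bar a^f$ is $\bar a$ sorted if $f$ has multiset status, and $\bar a$ otherwise. The code $\langle c_1,\dots,c_p\rangle$ is $2^{c_1+1}3^{c_2+1}5^{c_3+1}\cdots$, which is even and exceeds every $c_i$. All the maxima range over finite sets.

The additional constants of an extension receive the values $1,3,5,\dots$. We write $\val t$ for the value of $t$ under a given assignment of numbers to its variables. Note that $s\sim t$ implies $\val s=\val t$.

\begin{lemma}\label{lem:mono}
Each $\hat f$ is strictly increasing in every argument and exceeds all its arguments. For ground $t$ we have $\hgt(t)\le\val t$. If $\succ$ is an LPO, distinct ground terms have distinct values.
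\end{lemma}
\begin{proof}
We have $\hat f(\bar a)>\mu_k(f,\bar a)\ge\mu_0(f,\bar a)$. So $\hat f$ is positive and exceeds its arguments, which also gives the bound on heights. If $\bar b$ is obtained from $\bar a$ by decreasing one entry, then $(f,\bar b)\sqsubset(f,\bar a)$ for either status, and all $b_j\le\mu_0(f,\bar a)$. Hence $\hat f(\bar b)\le\mu_1(f,\bar a)<\hat f(\bar a)$. For an LPO, the value of a ground term determines its root and the values of its arguments in order. By induction it determines the term.\qed
\end{proof}

\begin{lemma}\label{lem:approx}
Suppose that $s\succ t$ follows from the assumptions $\rhd$ and that $\hgt(t)\le k$. Then $\val s>\val t$ for every assignment with $\val x>\val y$ whenever $x\rhd y$.
\end{lemma}
\begin{proof}
If $s$ is a variable, then $s\rhd t$ and the statement is the hypothesis. For $s=f(\bar s)$, let $\bar a$ be the values of $\bar s$ and write $\mu_i$ for $\mu_i(f,\bar a)$. We prove by induction on the derivation that $\val t\le\mu_{\hgt(t)}$. This suffices, since $\mu_{\hgt(t)}\le\mu_k<\val s$.

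In case (a) we have $\val t\le\val{s_i}\le\mu_0$. In cases (b) and (c), let $t=g(\bar t)$ have height $h\ge1$, and let $\bar b$ be the values of $\bar t$. From $s\succ t_j$ we get $b_j\le\mu_{h-1}$ for all $j$. Moreover $(g,\bar b)\sqsubset(f,\bar a)$. This is immediate in case (b). In case (c) it holds because $s_i\succ t_j$ gives $a_i>b_j$ by induction, and $s_i\sim t_j$ gives $a_i=b_j$. Therefore $\val t=\hat g(\bar b)\le\mu_h$.\qed
\end{proof}

\begin{proposition}\label{prop:order}
Over every extension of $\F$ there is an admissible ordering $>_k$ of effectively finite complexity that satisfies $\R$. It is obtained effectively from $\succ$, $k$ and the extension.
\end{proposition}
\begin{proof}
Extend the precedence to the additional constants. Compare two ground terms first by their values, then by the precedence of their roots, and then, recursively, by their arguments from left to right. This is a decidable total ordering.

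It has the subterm property by Lemma~\ref{lem:mono}. Let $s>_kt$. If $\val s>\val t$, then $f(\dots,s,\dots)$ has a greater value than $f(\dots,t,\dots)$. If $\val s=\val t$, these two terms have the same value and root, and their arguments decide in favour of the first. So $>_k$ is compatible with contexts.

If $u\le_kt$, then $\hgt(u)\le\val u\le\val t$. Hence $>_k$ has effectively finite complexity, and in particular it is well-founded.

Finally, apply Lemma~\ref{lem:approx} to a comparison in $\R$ and the assignment $x\mapsto\val{x\theta}$. Assumptions occur only when $\succ$ is an LPO. In that case $x\theta>_ky\theta$ implies $\val{x\theta}>\val{y\theta}$ by Lemma~\ref{lem:mono}. Thus $>_k$ satisfies $\R$.\qed
\end{proof}

\section{Computable models and decidability of the word problem}\label{sec:dec}

\begin{lemma}\label{lem:nf}
Let $S$ be finite and let $>$ be admissible and of effectively finite complexity. Then normal forms for $E$ are computable.
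\end{lemma}
\begin{proof}
Given a ground term $t$, consider the ground instances of $S$ all of whose terms are at most $t$. By the subterm property they map every variable to a term at most $t$. They therefore form a finite set that can be listed. This set is an initial segment of the ground instances of $S$, so the definition of $E$ can be carried out on it alone. Each step involves finitely many ground rules and is decidable by congruence closure. We obtain all rules of $E$ whose left-hand side is at most $t$. No other rule applies to $t$ or to one of its reducts.\qed
\end{proof}

\begin{lemma}\label{lem:horn}
Let $S$ be a Horn set that is saturated for $>$ and does not contain the empty clause. For ground $s$ and $t$, we have $S\models s\approx t$ if and only if $s$ and $t$ have the same normal form for $E$.
\end{lemma}
\begin{proof}
One direction is Proposition~\ref{prop:BG}. For the other, let $C=(\Gamma\to l\approx r)$ produce a rule. Since $C$ is false in $E_C$, every equation of $\Gamma$ follows from $E_C$. By induction $S$ entails $E_C$, and so $S\models l\approx r$.\qed
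\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $\R$ be a finite set of comparisons proved by a recursive path ordering. Let $S$ be a finite $\R$-saturated set of clauses that does not contain the empty clause.
\begin{enumerate}
\item $S$ has a computable model.
\item If $S$ is Horn, its word problem is decidable.
\end{enumerate}
The algorithms are obtained effectively from $S$, $\R$ and the ordering.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:order} and Definition~\ref{def:rsat}, $S$ is saturated for $>_k$. Represent the canonical model for $>_k$ by the irreducible ground terms, where $f$ maps $\bar t$ to the normal form of $f(\bar t)$. By Lemma~\ref{lem:nf} this structure is computable. For the word problem, replace the variables of the input by new constants and apply Lemmas~\ref{lem:nf} and~\ref{lem:horn} over this extension.\qed
\end{proof}

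\begin{corollary}
If a terminating run for an RPO ends without the empty clause, its input has a computable model. If its last set is Horn, the input has a decidable word problem.
\end{corollary}

In particular, a satisfiable clause set without a computable model has no terminating run for any RPO, whatever the precedence, the statuses and the selection.

\section{Complexity}\label{sec:complexity}

\subsection{Clauses with equality}

Recall that the \emph{multiply recursive} functions extend the primitive recursive ones by nested recursion along the lexicographic orderings of the sets $\N^n$.

\begin{theorem}\label{th:complexity}
For each $S$ as in Theorem~\ref{th:main}, the model and, if $S$ is Horn, the word problem are multiply recursive. They are primitive recursive if the ordering is an MPO. Conversely, every multiply recursive (resp.\ primitive recursive) set reduces to the word problem of such a Horn set for an LPO (resp.\ an MPO).
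\end{theorem}
\begin{proof}
Every search in Proposition~\ref{prop:order} and Lemma~\ref{lem:nf} is bounded by a primitive recursive function of the input and its value. So the algorithms are primitive recursive in the functions $\hat f$. We classify these by induction on the precedence.

Let $f$ be lexicographic. By monotonicity, the maximum that defines $\mu_{i+1}$ need only be taken over $\mu_i$, the numbers $\hat g(\mu_i,\dots,\mu_i)$ for $g$ below $f$, and the numbers
\[
\hat f(a_1,\dots,a_{j-1},a_j-1,\mu_i,\dots,\mu_i)\qquad(a_j>0).
\]
As $k$ is fixed, this is a nested recursion.

Let $f$ have multiset status and arity $n$. Then $(f,\bar b)\sqsubset(f,\bar a)$ implies $\sum_j(n+1)^{b_j}<\sum_j(n+1)^{a_j}$. The finite table of the values of $\hat f$ on the tuples whose sum is below a given bound is thus computed by primitive recursion on that bound.

For the converse, the equations that define a primitive recursive function form an orthogonal rewrite system oriented by an MPO~\cite{Hof92}. Those of a multiply recursive function form one oriented by an LPO~\cite{Wei95}. Such a system is $\R$-saturated with $\R$ its set of rules, because it admits only exempt inferences. Apply this to the characteristic function of the set.\qed
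\end{proof}

\subsection{Local sets without equality}

We turn to the complexity question of~\cite{CK12}. In this subsection predicate symbols count as symbols of $\F$, so that an RPO compares atoms. The bounds on derivation lengths of~\cite{Hof92,Wei95} would give the same classes as Theorem~\ref{th:complexity}. The true bounds are lower, because atoms are rewritten at the root only.

Fix an RPO and $k\ge1$. For $d\le k$, write $u\Rightarrow_dv$ if $u=l\theta$ and $v=r\theta$, where $l\succeq r$ are terms over $\F$ with $1\le\hgt(l)\le d$ and $\hgt(r)\le k$. The step is \emph{strict} if $l\succ r$. It is a \emph{projection} if $l_i\succeq r$ for an argument $l_i$ of $l$. In a step that is not a projection, $r$ is not a variable. Its root is either below that of $l$ (a \emph{precedence step}) or equal to it (a \emph{status step}).

For a ground term $t$, let $D_d(t)$ be the set of terms reachable by $\Rightarrow_d$ from subterms of $t$. So $D_0(t)$ is the set of subterms of $t$.

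\begin{lemma}\label{lem:blocks}
Every $v\in D_d(t)$ is reached from a subterm of $t$ by at most $|\F|$ blocks of status steps, separated by single precedence steps.
\end{lemma}
\begin{proof}
Choose a path to $v$ that minimizes the sum of $\hgt(l)$ over its steps. Suppose that it contains a projection, and let $l\theta\Rightarrow_dr\theta$ with $l_i\succeq r$ be the first one. The term $w=l_i\theta$ equals $r\theta$ if $l_i$ is a variable. Otherwise it reaches $r\theta$ by the cheaper step $(l_i,r)$.

If the projection is the first step of the path, we can start from $w$. Otherwise the preceding step $(l',r')$ is not a projection. Then $w$ is the instance of the $i$-th argument $r'_i$ of $r'$, and the step $(l',r'_i)$ reaches $w$ at the same cost. Both cases contradict minimality.

So the path has no projection. Its roots never increase, and each precedence step lowers the root.\qed
\end{proof}

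\begin{lemma}\label{lem:mpo}
For an MPO, $D_d(t)$ consists of polynomially many terms, each of size linear in the size of $t$.
\end{lemma}
\begin{proof}
Say that $v$ has \emph{rank at most $c$ over $t$} if $v=p\theta$, where $p$ is a term over $\F$ of height at most $c$ and $\theta$ maps its variables to subterms of $t$. Subterms of $v$ then have rank at most $c$ too. So if $w$ has rank at most $c'$ over $v$, it has rank at most $c+c'$ over $t$.

We show that the elements of $D_d(t)$ have rank at most $c_d$ over $t$, where $c_0=0$ and $c_d=|\F|(c_{d-1}+1+k)$. In a status step with a multiset root, each argument of $r$ is $\preceq$ some argument of $l$. Hence, if a block leads from $u$ to $v$, every argument of $v$ is in $D_{d-1}(u)$. By induction $v$ has rank at most $c_{d-1}+1$ over $u$. A precedence step adds at most $k$. Lemma~\ref{lem:blocks} gives the bound $c_d$.

Up to renaming there are finitely many terms $p$ of height at most $c_d$, and the lemma follows.\qed
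\end{proof}

\begin{lemma}\label{lem:rpo}
For every RPO and every $d$, there is a primitive recursive function $H_d$ such that the elements of $D_d(t)$ have height at most $H_d(\hgt(t))$.
\end{lemma}
\begin{proof}
We use induction on $d$. All bounding functions are taken monotone and at least the identity. Put $H_0(h)=h$, and let $d\ge1$.

The elements of $D_{d-1}(u)$ contain only symbols of $\F$ and constants of $u$. So there is a primitive recursive $N$ with $|D_{d-1}(u)|\le N(\hgt(u))$. The sources of the strict steps of a path are strictly decreasing, hence distinct. A $\Rightarrow_{d-1}$-path from a term of height at most $h$ thus has at most $N(h)$ strict steps.

A step increases the height by at most $k$. By Lemma~\ref{lem:blocks} it suffices to bound the heights in a single block that starts at height at most $h$. If its root has multiset status, the argument of Lemma~\ref{lem:mpo} gives the bound $H_{d-1}(h)+1$.

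Let the root be lexicographic, of arity $n$. A strict status step is \emph{decided} at the position $i$ for which $l_i\succ r_i$ and $l_j\sim r_j$ for all $j<i$. We define by descending induction on $i$ a bound $B_i(h)$ on the heights in any part of a block that starts at height at most $h$ and has no step decided before position $i$.

Steps that are not strict preserve the height, so $B_{n+1}(h)=h$. For $i\le n$, the $i$-th argument follows a $\Rightarrow_{d-1}$-path, possibly with repetitions. Hence at most $N(h)$ steps are decided at $i$, and $B_{i+1}$ applies between them. We can therefore let $B_i(h)$ be the result of applying $x\mapsto B_{i+1}(x)+k$ to $h$ exactly $N(h)+1$ times. This function is primitive recursive, and $B_1$ bounds the block.\qed
\end{proof}

\begin{theorem}\label{th:local}
Let $S$ be a finite set of clauses without equality. Suppose that $S$ is $\R$-local, where $\R$ is finite and its rules $L\to L'$ satisfy $L\succeq L'$ in an RPO.
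\begin{enumerate}
\item The ground entailment problem for $S$ is primitive recursive.
\item For an MPO it is in coNP, and in P if $S$ is Horn.
\end{enumerate}
Every primitive recursive set reduces to the ground entailment problem of such a Horn set for an LPO.
\end{theorem}
\begin{proof}
Let $k$ bound the heights of the atoms in $\R$. Then $C{\downarrow_\R}$ is contained in the union of the sets $D_k(A)$ for the atoms $A$ of $C$, and it can be computed by breadth-first search. The instances of $S$ over these atoms are found by matching, in time polynomial in the size of $C{\downarrow_\R}$. What remains is propositional entailment. Lemmas~\ref{lem:mpo} and~\ref{lem:rpo} give the upper bounds.

For the lower bound, take a register machine that decides the given set in primitive recursive time. We add a clock with counters $x_j,\dots,x_0,c$. One tick finds the least $i$ with $x_i>0$, decrements $x_i$, sets $x_{i-1}$ to $c$ if $i>0$, and increments $c$. From $(1,0,\dots,0,c)$ the clock runs for $G_j(c)-c$ ticks, where $G_0(c)=c+1$ and $G_{i+1}(c)=G_i^{\,c}(c+1)$. These are the levels of an Ackermann hierarchy. So for $j$ large enough and $c=n+2$, the clock outlasts the machine on every input $n$.

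Represent clock, state and registers by an atom $P(x_j,\dots,x_0,c,q,\bar z)$, with numbers in unary. For each kind of tick and each transition, take the clause $P(\mathit{new})\to P(\mathit{old})$. Add a unit clause asserting all atoms with the accepting state. The LPO with $P$ on top gives $P(\mathit{old})\succ P(\mathit{new})$. Let $\R$ consist of these pairs. There is no ordered resolution inference, and backward chaining shows that the set is $\R$-local. It entails the initial atom for $n$ exactly when $n$ is accepted.\qed
\end{proof}

\section{Limits of the result}\label{sec:limits}

\subsection{Knuth--Bendix orderings}

A Knuth--Bendix ordering (KBO) with positive integer weights has effectively finite complexity, so Lemmas~\ref{lem:nf} and~\ref{lem:horn} apply to it directly. We show that Theorem~\ref{th:main} fails when one unary symbol has weight zero.

Fix a deterministic two-counter machine with initial state $q_0$ and halting states $\hh_0,\hh_1$. Let $X_e$ be the set of $n$ such that the machine reaches $\hh_e$ from $(q_0,n,0)$. By Minsky's simulation~\cite{Min67}, we can choose it so that no decidable set separates $X_0$ from $X_1$.

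Numbers are written with $0$ and $\su$, and a transition is a pair of triples $\pi\mapsto\pi'$. An increment of the first counter is $(q,x_1,x_2)\mapsto(q',\su x_1,x_2)$. A test gives $(q,\su x_1,x_2)\mapsto(q',x_1,x_2)$ and $(q,0,x_2)\mapsto(q'',0,x_2)$. The second counter is treated alike. The triples $\pi$ are pairwise non-unifiable and contain no halting state.

The signature has one sort. Besides $0$, $\su$ and the states, it contains the symbols $\dd_0,\dd_1,\bb,+,\TT,\mathsf a,\KK$, of arities $0,0,1,2,4,4,6$. We abbreviate
\begin{align*}
A[m]&=\mathsf a(m,m,m,m), & K[v,w,y,m]&=\KK(v,w,w,w,y,m),\\
I[y,m]&=\TT(y,q_0,m,0), & \rho[w,m]&=K[I[w,m],0,w,m].
\end{align*}
Let $S^*$ consist of the following clauses, for $e\in\{0,1\}$ and all transitions $\pi\mapsto\pi'$. Here $\bar z$ is a triple of variables, and selected literals are underlined.
\begin{align*}
(\mathrm T)\quad&\to\TT(\su u,\pi)\approx\TT(u,\pi')\\
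(\mathrm H)\quad&\to\TT(0,\hh_e,x_1,x_2)\approx\dd_e\\
(\mathrm{Add})\quad&\to\su u+w\approx u+\su w\qquad\qquad\to0+w\approx w\\
(\mathrm K)\quad&\to K[\dd_e,w,y,m]\approx\dd_e\\
(\mathrm G_e)\quad&\TT(u,\bar z)\approx\dd_e,\ \ I[y,m]\approx\dd_e,\ \ y+0\approx y,\ \ u+w\approx y\\
&\qquad\to A[m]\approx K[\TT(u,\bar z),w,y,m]\\
(\mathrm N_1)\quad&\underline{\TT(u,\bar z)\approx\dd_0},\ \TT(v,\bar z)\approx\dd_1\to\\
(\mathrm N_2)\quad&\TT(u,\pi')\approx\dd_0,\ \underline{\TT(v,\pi)\approx\dd_1}\to\\
(\mathrm N_3)\quad&\underline{\TT(v,\hh_0,x_1,x_2)\approx\dd_1}\to\\
(\mathrm N_4)\quad&\underline{\dd_0\approx\dd_1}\to
\end{align*}
In $(\mathrm G_e)$, $y$ is the running time on input $m$, of which $w$ steps are done and $u$ remain. Each step moves one $\su$ from $u$ to all three copies of $w$, at no cost in weight. At the end of the computation these copies make the clause large enough to be justified by starting the computation again.

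Let $\R^*$ consist of the following comparisons, all without assumptions.
\begin{enumerate}
\item[(R1)] The equations (T), (H), (Add), (K) from left to right, and $\TT(u,\bar z)>\dd_e$.
\item[(R2)] $K[\TT(u,\bar z),w,y,m]>t$ for $t\in\{I[y,m],\ y+0,\ u+w\}$.
\item[(R3)] $K[\TT(\su u,\pi),w,y,m]>K[\TT(u,\pi'),\su w,y,m]$.
\item[(R4)] $\KK(\TT(0,\hh_e,x_1,x_2),\bb(m),w,w,y,m)>\rho[w,m]$.
\item[(R5)] $A[m]>\rho[\bb(m),m]$.
\end{enumerate}

\begin{lemma}\label{lem:kbo}
The set $\R^*$ is contained in a KBO in which $\su$ has weight $0$ and is greatest in the precedence, $\mathsf a$ has weight $10$, and all other symbols and the variables have weight $1$.
\end{lemma}
\begin{proof}
No variable occurs more often on the right of a comparison than on its left. In (T), the first equation of (Add), and (R3), the weights are equal and the lexicographic comparison comes down to $\su u\succ u$. In all other cases the left side is heavier. The weights are $12$ and $11$ in (R4), and $14$ and $13$ in (R5).\qed
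\end{proof}

\begin{proposition}\label{prop:star}
The set $S^*$ is $\R^*$-saturated.
\end{proposition}
\begin{proof}
Let $>$ be admissible and satisfy $\R^*$. From now on $u,w,y,m,\pi,\dots$ denote ground instances. In an instance of $(\mathrm G_e)$, let $\kappa=K[\TT(u,\bar z),w,y,m]$. By (R1), (R2) and the subterm property, $\kappa$ exceeds every term of the antecedent, and also $K[\dd_e,w,y,m]$. Hence only the positive literal of $(\mathrm G_e)$ takes part in inferences.

The clauses are Horn, and the two sides of a selected literal have different roots. So all inferences are superpositions. The rewritten term is an instance of the left side of a positive unit clause, or of a side of the positive literal of $(\mathrm G_e)$. Its root is $\TT$, $+$, $\KK$ or $\mathsf a$. Two unit equations overlap at a non-variable position only if they are the same ground clause, which gives no inference. The left side of (K) never equals a term $\kappa$. The remaining inferences are treated in the four claims below.

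\paragraph{Claim 1.} \emph{Superpositions into $(\mathrm N_1)$--$(\mathrm N_4)$ are redundant.}

Rewriting the selected literal of $(\mathrm N_1)$ by (T) gives an instance of $(\mathrm N_2)$. Rewriting it by (H) gives a clause that contains an instance of $(\mathrm N_3)$ if $e=0$, and contains $(\mathrm N_4)$ if $e=1$. The selected literal of $(\mathrm N_2)$ can be rewritten only by the clause (T) of the same transition, which gives an instance of $(\mathrm N_1)$. That of $(\mathrm N_3)$ can be rewritten only by (H) with $e=0$, which gives $(\mathrm N_4)$. Nothing rewrites $(\mathrm N_4)$. In each case the conclusion contains an instance of $S^*$. This instance is at most the conclusion, hence smaller than the main premise.

\paragraph{Claim 2.} \emph{Superpositions of $(\mathrm G_e)$ into $(\mathrm G_{e'})$ are redundant.}

The overlap is at the root of $A[m]$ or of $\kappa$, so the two premises have the same $m$. If $e\ne e'$, the antecedent of the conclusion contains $I[y,m]\approx\dd_0$ and $I[y',m]\approx\dd_1$ for some $y,y'$. The conclusion then contains an instance of $(\mathrm N_1)$.

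Let $e=e'$. An overlap at $\kappa$ makes the premises equal, since $\kappa$ contains all variables. An overlap at $A[m]$ gives a conclusion with succedent $\kappa\approx\kappa'$, where $\kappa,\kappa'<A[m]$. Under its antecedent both terms equal $\dd_e$ by two instances of (K), and the terms of these instances are smaller than $A[m]$.

\medskip
In the last two claims the main premise is an instance of $(\mathrm G_e)$ with $\kappa>A[m]$, and the first argument of $\kappa$ is rewritten. It suffices to derive the conclusion from instances whose terms are all smaller than $\kappa$.

\paragraph{Claim 3.} \emph{Superpositions of {\rm(T)} into $(\mathrm G_e)$ are redundant.}

Here $\kappa=K[\TT(\su u,\pi),w,y,m]$. Assuming the antecedent of the main premise, we have to prove $A[m]\approx K[\TT(u,\pi'),w,y,m]$. By (T) and (Add) we get $\TT(u,\pi')\approx\dd_e$ and $u+\su w\approx y$. Another instance of $(\mathrm G_e)$ now gives $A[m]\approx\kappa'$, where $\kappa'=K[\TT(u,\pi'),\su w,y,m]$. By (K), both $\kappa'$ and $K[\TT(u,\pi'),w,y,m]$ equal $\dd_e$, which proves the equation. We have $\kappa'<\kappa$ by (R3). With (R1) and (R2), all terms used are therefore smaller than $\kappa$.

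\paragraph{Claim 4.} \emph{Superpositions of {\rm(H)} into $(\mathrm G_e)$ are redundant.}

Here $\kappa=K[\TT(0,\hh_{e'},x_1,x_2),w,y,m]$. Assuming the antecedent, we have to prove $A[m]\approx K[\dd_{e'},w,y,m]$. By (H) we get $\dd_{e'}\approx\dd_e$, and by (Add) we get $w\approx y$. Hence $I[w,m]\approx\dd_e$ and $w+0\approx w$. These two equations, each taken twice, form the antecedent of the instance of $(\mathrm G_e)$ whose succedent is $A[m]\approx\rho[w,m]$. By (K), both $\rho[w,m]$ and $K[\dd_e,w,y,m]$ equal $\dd_e$, which proves the equation.

All terms used are smaller than $\kappa$ provided that $\rho[w,m]<\kappa$. If $w\ge\bb(m)$, then $\kappa$ is at least the left side of (R4), which exceeds $\rho[w,m]$. If $w<\bb(m)$, then (R5) gives
\[
\rho[w,m]<\rho[\bb(m),m]<A[m]<\kappa .
\]
This proves the claim and the proposition.\qed
\end{proof}

\begin{theorem}\label{th:kbo}
There are a finite set $\R^*$ of comparisons, contained in a KBO with one unary symbol of weight zero, and a finite satisfiable Horn set $S^*$ that is $\R^*$-saturated for a suitable selection, has no computable model, and has an undecidable word problem.
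\end{theorem}
\begin{proof}
By Lemma~\ref{lem:kbo} and Propositions~\ref{prop:star} and~\ref{prop:BG}, $S^*$ is satisfiable. Suppose that the machine reaches $\hh_e$ from input $n$ in $t$ steps. Then (T) and (H) prove $I[t,n]\approx\dd_e$, and (Add) proves $t+0\approx t$. By $(\mathrm G_e)$ and (K), the set $S^*$ entails $A[n]\approx\rho[t,n]\approx\dd_e$.

By $(\mathrm N_4)$, in any model of $S^*$ the set of $n$ with $A[n]=\dd_0$ contains $X_0$ and avoids $X_1$. So it is undecidable, and the model is not computable. The same argument applies to the set of $n$ with $S^*\models A[n]\approx\dd_0$.\qed
\end{proof}

\subsection{The other hypotheses}\label{sec:remarks}

\paragraph{Remarks.}
\begin{enumerate}
\item \emph{The ordering has to be changed.} Take (T), (H) and the clause $I[y,m]\approx\dd_0\to P(m),Q(m,y)$. Use an LPO whose three greatest symbols are $P,Q,\TT$, in this order. It proves that $Q(m,y)$ exceeds the terms of the antecedent, so every inference yields a clause containing $\top\approx\top$. Theorem~\ref{th:main} thus applies. But on ground instances this LPO always puts $P(m)$ above $Q(m,y)$. In its canonical model $P(n)$ holds exactly for $n\in X_0$, so that model is not computable.

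\item \emph{Saturation for one ground ordering is not enough.} Remove $Q(m,y)$ from the preceding example. The resulting Horn set is saturated for the ground LPO, and it entails $P(n)$ exactly for $n\in X_0$. Theorem~\ref{th:main} does not apply, because the LPO does not prove $P(m)\succ I[y,m]$.

\item \emph{The word problem cannot be replaced by ground entailment.} Associativity is $\R$-saturated, where $\R$ is its orientation by an LPO. Its ground entailment problem contains the undecidable word problem for finitely presented semigroups.

\item \emph{The Horn condition is needed for the word problem.} Add to associativity the clause $\to P(x,y),\,x\approx y$. Fix a semigroup presentation $u_1=v_1,\dots,u_p=v_p$ with undecidable word problem. The new clause admits no inference once $P(x,y)>\top$ is in $\R$, and the set entails $P(u_1,v_1)\vee\dots\vee P(u_p,v_p)\vee s\approx t$ exactly when $s=t$ in the semigroup. So entailment of positive clauses is undecidable. To obtain a single atom, use instead a predicate $P'$ of arity $2p+2$ with the clauses $\to P'(\bar x,\bar y,z,z'),\,x_i\approx y_i$ for $i\le p$, and $z\approx z'\to P'(\bar x,\bar y,z,z')$. Only the $P'$-atoms take part in inferences, and the conclusions are tautologies. Now $P'(\bar u,\bar v,s,t)$ is entailed exactly when $s=t$ in the semigroup.
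\end{enumerate}

\section{Comparison with existing works}\label{sec:comp}

Theorem~\ref{th:main} combines two existing ideas. From Chevalier and Kourjieh~\cite{CK12} we take the idea of keeping only the comparisons that a saturation has used. Saturating for all completions of a partial ordering at once appears earlier in~\cite{BaG01}. From termination analysis we take the interpretations of Hofbauer~\cite{Hof92} and Weiermann~\cite{Wei95}. The parameter $k$ plays the role it has in Buchholz's finitely branching approximations of path orderings~\cite{Buc95}. Those constructions were made to bound derivation lengths. Here the interpretation replaces the prover's ordering in the model construction. Lemmas~\ref{lem:nf} and~\ref{lem:horn} are standard.

Zantema~\cite{Zan94} showed that the rule $f(g(x))\to g(f(f(x)))$, which a KBO with a zero weight orients, has no monotone interpretation in $\N$. This already shows that the method of Section~\ref{sec:order} cannot cover every KBO, and (R3) copies symbols in the same way. Theorem~\ref{th:kbo} shows that the conclusion itself fails.

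Models have been extracted from saturated sets in several settings. Peltier builds model representations for ordered resolution~\cite{Pel03a} and for equational clause sets~\cite{Pel03b}. Lynch~\cite{Lyn13} evaluates atoms for ordered resolution without equality. Horbach and Weidenbach~\cite{HW09} decide validity in certain classes of non-equational models. Bromberger, Leutgeb and Weidenbach~\cite{BLW23} treat function-free Horn clauses with arithmetic constraints. The unit equational case~\cite{JRS26} rests on unfailing completion~\cite{BDP89}. We know of no earlier result that gives a computable model for arbitrary clauses with equality saturated under path orderings. In the unit case any decidable admissible ordering will do. By Theorem~\ref{th:kbo}, this is no longer so for $\R$-saturated Horn sets.

The polynomial bounds of Basin and Ganzinger~\cite{BaG01} and of Lynch and Miner~\cite{LM23} assume an ordering in which each term or atom has polynomially many smaller ones. Theorem~\ref{th:local} gives a polynomial bound for every MPO, although an atom may then have infinitely many smaller atoms.

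\section{Conclusion}

A terminating superposition run under a recursive path ordering either refutes its input or yields a program for a model of it. If it ends with a Horn set, it also yields a decision procedure for the word problem. Our algorithm enumerates all smaller terms and is not meant for direct use. A goal-directed version would be valuable.

The proof that $S^*$ is saturated uses redundancy of inferences in its full standard form, which is more liberal than the deletions of Definition~\ref{def:run}. We do not know whether the outcome of a run in that narrower sense always has a computable model when the ordering is a KBO with a symbol of weight zero.

\end{document}
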